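\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\der}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xpl}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\title{Optimal coarse Ricci curvature for Brownian motion on flat tori}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
For Brownian motion on any flat torus, we compute the supremum of the lower bounds on coarse Ricci curvature over all distances inducing the usual topology, and we determine when it is attained.
We deduce that on closed $n$-manifolds with nonnegative Ricci curvature, Veysseire's spectral gap bound loses a factor of order exactly $n^2$ in the worst case, even after optimizing over these distances.
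On an infinite product of flat tori it can give nothing, although the process has a spectral gap and a continuous heat kernel.
\end{abstract}

\section*{Introduction}

In \cite{vey}, Veysseire introduces a continuous-time version $\kappa(x,y)$ of Ollivier's coarse Ricci curvature \cite{olli} (see Definition \ref{curv}), and derives from it a lower bound on the spectral gap.
We recall the case of Brownian motion, whose generator will always be $\frac12\Delta$.

\begin{thm}[Veysseire]\label{Vey}
Let $\M$ be a closed connected Riemannian manifold, and let $d$ be any distance inducing its topology.
If the Brownian motion on $\M$ satisfies $\kappa(x,y)\geq K>0$ with respect to $d$ for all $x\neq y$, then its spectral gap $\lambda_1$ is at least $K$.
\end{thm}

The conclusion does not involve $d$, so one can try to improve the bound by changing the distance.
Example 15 of \cite{vey} does this on the circle: the geodesic distance has curvature $0$, while the chord distance has curvature exactly $\lambda_1$.
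Let $K^*$ be the supremum of the bounds which can be obtained in this way.
Our main result computes it for all flat tori.

\begin{thm}\label{formula}
For every lattice $\Lambda$ of $\R^n$, the Brownian motion on $\R^n/\Lambda$ satisfies
$$K^*=\frac{2\pi^2}{\beta(\Lambda)^2},\qquad\text{where}\quad\beta(\Lambda)=\min_{(b_1,\dots,b_n)}\ \max_{1\leq i\leq n}|\tilde b_i|.$$
Here the minimum is over the bases of $\Lambda$, and $(\tilde b_i)$ is the Gram--Schmidt orthogonalization of $(b_i)$.
\end{thm}

The distances are not assumed to be smooth or translation invariant.
Theorem \ref{main} below also says for which lattices the supremum is attained.

The spectral gap depends on a different invariant, the shortest nonzero vector of the dual lattice.
On the hexagonal torus, the best distance gives $\frac34\lambda_1$, and on $\R^8/E_8$ it gives $\frac14\lambda_1$.
Corollary \ref{BM} identifies the worst loss among flat tori of each dimension.
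Up to a universal constant, no manifold with nonnegative Ricci curvature is worse:

\begin{thm}\label{square}
Let $R_n$ be the supremum of $\lambda_1/K^*$ over closed connected $n$-manifolds with $\mathrm{Ric}\geq0$.
As $n\to\infty$,
$$(1+o(1))\frac{n^2}{4\pi^2\e^2}\leq R_n\leq(1+o(1))\frac{n^2}{\pi^2},$$
and the lower bound already holds for flat tori.
\end{thm}

In infinite dimension the whole gap can be lost.
Consider independent Brownian motions on the factors of a countable product of flat tori, with the product topology.
Let $\Theta(t)\in[1,\infty]$ be the trace of the semigroup at time $t$.
When it is finite, the heat kernel with respect to the Haar probability is continuous, with maximum $\Theta(t)$.

\begin{thm}\label{infinite}
If a countable product of flat tori satisfies $\log\Theta(t)=O(1/t)$ as $t\to0$, then $K^*>0$.

This condition cannot be relaxed.
For every function $g$ tending to $+\infty$ at $0$, there is such a product with $\lambda_1\geq1$ and $\log\Theta(t)\leq g(t)/t$ for all small $t$, but with $K^*=0$.
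\end{thm}

Theorem \ref{formula} should be compared with Theorem 1 of Salez \cite{sal}, which says that the optimal curvature of a finite monotone chain equals its spectral gap.
For manifolds, changing the distance goes back to Chen and Wang \cite{cw}.
The upper bound in Theorem \ref{square} simply combines their argument with Cheng's inequality \cite{cheng}; the new part is the lower bound.

Markovian couplings are known to miss the spectral gap for some finite chains and planar domains \cite{bk}, and to be very slow for some rapidly mixing chains \cite{kr}.
Kuwada \cite{kuw} and Banerjee and Kendall \cite{bank} show that maximal Markovian couplings of diffusions require a reflection symmetry, but this does not give the best exponential rate when the symmetry is absent.
Corollary \ref{coupling} gives that rate on flat tori.
We know of no earlier formula, for this rate or for $K^*$, which covers general flat tori.

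\section{Optimal curvature and lattices: definitions and examples}

Let $(P^t)$ be a Markov semigroup on a compact metrizable space $E$, and let $P^t_x$ be the law at time $t$ of the process started at $x$.
A distance $d$ on $E$ is \emph{compatible} if it induces the topology of $E$.
The Wasserstein distance $W_1(\mu,\nu)$ is the infimum of $\Ex[d(X,Y)]$ over the couplings of $\mu$ and $\nu$.
By Kantorovich duality, it is also the supremum of $\int f\,\der(\mu-\nu)$ over the $1$-Lipschitz functions $f$.

\begin{defi}\label{curv}
For $x\neq y$, the curvatures $\kappa(x,y)$ and $\bar\kappa(x,y)$ of \cite{vey} are the lower and upper limits, as $t\to0$, of
$$\frac1t\left(1-\frac{W_1(P^t_x,P^t_y)}{d(x,y)}\right).$$
The \emph{optimal curvature} is $K^*=\sup_d\inf_{x\neq y}\kappa(x,y)$, where $d$ ranges over the compatible distances.
\end{defi}

Let $\Lambda$ be a lattice of full rank in $\R^n$, $n\geq 1$, and let $T=\R^n/\Lambda$.
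We write $m(\Lambda)$ for the length of a shortest nonzero vector of $\Lambda$, and $\Lambda^*$ for the dual lattice.
The eigenvalues of $-\frac12\Delta$ on $T$ are the numbers $2\pi^2|w|^2$, $w\in\Lambda^*$, so
$$\lambda_1=2\pi^2m(\Lambda^*)^2.$$
A \emph{rational subspace} will be a subspace $V\neq\R^n$ spanned by vectors of $\Lambda$; we allow $V=\{0\}$.
If $p_V$ is the orthogonal projection onto $V^\perp$, then $p_V\Lambda$ is a lattice of $V^\perp$, whose dual is $\Lambda^*\cap V^\perp$.

\begin{defi}
For independent vectors $b_1,\dots,b_n$ of $\Lambda$, we set
$$V_i=\mathrm{span}(b_1,\dots,b_i),\quad\tilde b_i=p_{V_{i-1}}b_i,\quad\ell_i=|\tilde b_i|,\quad e_i=\tilde b_i/\ell_i.$$
The sequence $(b_i)$ is \emph{greedy} if $\ell_i=m(p_{V_{i-1}}\Lambda)$ for every $i$.
\end{defi}

A shortest vector of a lattice generates all the lattice vectors on its line.
So, by induction on $i$, the first $i$ vectors of a greedy sequence form a basis of $\Lambda\cap V_i$.
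Up to size reduction, greedy sequences are the Korkine--Zolotarev bases of $\Lambda$ (see \cite{lls}).
The number $\beta(\Lambda)$ is the \emph{Gram--Schmidt minimum} of \cite{gpv}, and we will use the following standard description of it.

\begin{lem}\label{minmax}
For every greedy basis, $\beta(\Lambda)=\max_i\ell_i=\max_Vm(p_V\Lambda)$, where $V$ ranges over the rational subspaces.
\end{lem}

\noindent\textbf{Proof: }
Take any basis and any rational subspace $V$, and let $b_i$ be the first basis vector outside $V$.
Then $V_{i-1}\subset V$, so $m(p_V\Lambda)\leq|p_Vb_i|\leq\ell_i$.
Hence $\sup_Vm(p_V\Lambda)\leq\max_i\ell_i$ for every basis.
For a greedy basis the reverse inequality holds by definition. $\square$

\begin{xpl}\label{plane}
Up to similarity, a planar lattice has a greedy basis $b_1=(1,0)$, $b_2=(a,b)$, with $0\leq a\leq\frac12$, $b>0$ and $a^2+b^2\geq1$.
Then $\beta(\Lambda)=\max(1,b)$ and $m(\Lambda^*)=1/b$.
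\end{xpl}

Lower bounds on curvature will come from the mirror coupling of \cite{lr}.
Given a unit vector $u$, two points $x,y$ and a Brownian motion $B$ in $\R^n$, the \emph{mirror coupling in direction $u$} is
$$X_t=x+B_t,\qquad Y_t=y+B_t-2\langle B_t,u\rangle u.$$
Both processes are Brownian motions in the filtration of $B$.
Their difference moves along $u$, with generator $2\,\der^2/\der s^2$.

Upper bounds will come from the following objects.

\begin{defi}\label{test}
For a symmetric matrix $H$, let
$$N(H)=\max_{0\leq Q\leq I}\big(-\tr(QH)\big)$$
be the sum of the absolute values of its negative eigenvalues.
For a rational subspace $V$, we set $L=m(p_V\Lambda)$, $\nu=\pi/L$, and for $z\in\R^n$,
$$r(z)=\mathrm{dist}(p_Vz,p_V\Lambda),\qquad\psi(z)=\sin\big(\nu\min(r(z),L/2)\big).$$
\end{defi}

The function $N$ is subadditive, positively homogeneous and non-increasing.
The functions $r$ and $\psi$ are $\Lambda$-periodic.
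On the open set $\{0<r<L/2\}$, $r$ is locally of the form $|p_Vz-v|$, so it is smooth and locally convex, with unit gradient.
On this set we therefore have
\begin{equation}\label{hess}
\nabla^2(h\circ r)\geq h''(r)\,\nabla r\otimes\nabla r\qquad\text{wherever }h'(r)\geq0.
\end{equation}

\section{The best $W_1$ contraction on a flat torus}

The following statement is a more precise form of Theorem \ref{formula}.
The auxiliary factor in (i) is only needed for infinite products.

\begin{thm}\label{main}
Let $T=\R^n/\Lambda$, $\ell>0$ and $K=2\pi^2/\ell^2$.
The following are equivalent.
\begin{enumerate}
\item[(i)] There are a Markov process on a compact metrizable space $E'$ (possibly one point) and a compatible distance on $T\times E'$, such that the product of the Brownian motion on $T$ with this process satisfies $\bar\kappa\geq K$ for all pairs of distinct points.
\item[(ii)] The lattice $\Lambda$ has a basis such that for every $i$, either $\ell_i<\ell$, or $\ell_i=\ell$ and $b_i=\tilde b_i$.
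\item[(iii)] There is a translation invariant distance $d$ on $T$, bi-Lipschitz equivalent to the flat one, such that
$$\forall x,y\in T,\ \forall t\geq0,\quad W_1(P^t_x,P^t_y)\leq\e^{-Kt}d(x,y).$$
\end{enumerate}
\end{thm}

We give its consequences first, and its proof at the end of the section.

\medskip
\noindent\textbf{Proof of Theorem \ref{formula}: }
If $\ell>\beta(\Lambda)$, then (ii) holds, and the distance in (iii) has $\kappa\geq2\pi^2/\ell^2$.
If $\ell<\beta(\Lambda)$, then (ii) fails, so no compatible distance has $\bar\kappa\geq2\pi^2/\ell^2$ everywhere.
Since $\kappa\leq\bar\kappa$, the formula follows. $\square$

\begin{xpl}
For the circle $\R/2\pi\Z$ we find $K^*=\frac12$, as in \cite{vey}.
The tori of Example \ref{plane} are of three kinds.
\begin{itemize}
\item If $a=0$, then $K^*=\lambda_1$, and some distance attains this value.
\item If $a>0$ and $b\geq1$, then $K^*=\lambda_1$, but no compatible distance attains it.
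Indeed, by Lemma \ref{key} below with $V=\R b_1$, the vector $(0,b)$ would belong to $\Lambda$.
\item If $b<1$, then $K^*=b^2\lambda_1<\lambda_1$, and some distance attains this value.
\end{itemize}
\end{xpl}

The Berg\'e--Martinet constant $\gamma'_k$ is the supremum of $m(\Gamma)m(\Gamma^*)$ over the lattices $\Gamma$ of $\R^k$ (see \cite{bm}).

\begin{cor}\label{BM}
The supremum of $\lambda_1/K^*$ over the flat tori of dimension $n$ is $\max_{k\leq n}(\gamma'_k)^2$.
\end{cor}

By the known values of these constants, this is $\frac43$, $\frac32$, $2$ and $4$ for $n=2$, $3$, $4$ and $8$.

\medskip
\noindent\textbf{Proof of the Corollary: }
By Theorem \ref{formula}, $\lambda_1/K^*=\beta(\Lambda)^2m(\Lambda^*)^2$.
Lemma \ref{minmax} gives a lattice $\Gamma=p_V\Lambda$, of some rank $k\leq n$, with $m(\Gamma)=\beta(\Lambda)$.
As $\Gamma^*\subset\Lambda^*$, we get $\beta(\Lambda)m(\Lambda^*)\leq m(\Gamma)m(\Gamma^*)\leq\gamma'_k$.

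Conversely, given $\Gamma$ of rank $k\leq n$, take the orthogonal sum $\Lambda=\Gamma\oplus\varepsilon\Z^{n-k}$.
Then $\beta(\Lambda)\geq m(\Gamma)$, and $m(\Lambda^*)=m(\Gamma^*)$ for small $\varepsilon$. $\square$

\medskip
A coupling of two Brownian motions is \emph{co-adapted} if both are Brownian motions in a common filtration.
The best exponential rate for such couplings is again $K^*$.

\begin{cor}\label{coupling}
Let $T=\R^n/\Lambda$ and $K^*=2\pi^2/\beta(\Lambda)^2$.
For almost every $(x,y)\in T^2$ there is $c>0$ such that every co-adapted coupling started at $(x,y)$ satisfies $\Pb(X_t\neq Y_t)\geq c\,\e^{-K^*t}$ for all $t$.
From every $(x,y)$, there is a co-adapted coupling with $\Pb(X_t\neq Y_t)=O(\e^{-Kt})$ for all $K<K^*$.
\end{cor}

\noindent\textbf{Proof of the Corollary: }
In Definition \ref{test}, choose $V$ with $L=\beta(\Lambda)$, so that $K^*=2\nu^2$.
The function $\psi$ is locally $C^{1,1}$ outside $\{r=0\}$.
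Near this set, it is the sum of the locally convex function $\nu r$ and of a $C^2$ function.
So \eqref{hess} gives $\nabla^2\psi\geq-\nu^2\psi\,\nabla r\otimes\nabla r$ in the sense of distributions, and the mollifications $\psi_\varepsilon$ of $\psi$ satisfy $N(\nabla^2\psi_\varepsilon)\leq\nu^2\psi_\varepsilon$.

Lift a co-adapted coupling to $\R^n$.
The difference $Z=Y-X$ is a continuous martingale whose matrix bracket has the form $\int4Q_t\,\der t$, with $0\leq Q_t\leq I$.
By It\^o's formula, $\e^{K^*t}\psi_\varepsilon(Z_t)$ is a submartingale.
Letting $\varepsilon\to0$, we get
$$\Pb(Z_t\notin\Lambda)\geq\Ex[\psi(Z_t)]\geq\e^{-K^*t}\psi(y-x),$$
and $\psi>0$ almost everywhere.

For the second assertion, take a greedy basis and proceed in stages $i=n,\dots,1$.
At the start of stage $i$, $Y-X$ has a representative in $V_i$.
Run the mirror coupling in direction $e_i$ until the $e_i$-coordinate of this representative lies in $\ell_i\Z$.
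Subtracting a multiple of $b_i$ then gives a representative in $V_{i-1}$.
After stage $1$, the processes are equal and we move them together.

The duration $\tau_i$ of stage $i$ is an exit time from an interval of length $\ell_i\leq\beta(\Lambda)$.
So for $0<\omega<\pi/\beta(\Lambda)$, the expectation of $\e^{2\omega^2\tau_i}$ given the previous stages is at most $1/\cos(\omega\beta(\Lambda)/2)$.
Markov's inequality applied to $\e^{2\omega^2\sum\tau_i}$ ends the proof. $\square$

\medskip
For large dimensions we use the Conway--Thompson theorem \cite[Chapter II, Theorem 9.5]{mh}: there are lattices $\Gamma_n$ of $\R^n$ with
\begin{equation}\label{CT}
\Gamma_n^*=\Gamma_n,\qquad m(\Gamma_n)^2\geq(1+o(1))\frac{n}{2\pi\e}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{square}: }
Since $\beta(\Gamma_n)\geq m(\Gamma_n)$, the torus $\R^n/\Gamma_n$ has $\lambda_1/K^*\geq m(\Gamma_n)^4$.
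This is the lower bound.

Now let $\M$ have $\mathrm{Ric}\geq0$, Riemannian distance $d_\M$ and diameter $D$.
By Cheng's theorem \cite{cheng}, $\lambda_1$ is at most the first Dirichlet eigenvalue of $-\frac12\Delta$ on a ball of radius $D/2$ in $\R^n$.
This eigenvalue is $2j_n^2/D^2$, where $j_n\sim n/2$ is the first positive zero of the Bessel function $J_{n/2-1}$.

Under the Kendall--Cranston coupling \cite{ken,cra}, the process $d_\M(X_t,Y_t)$ is, until it is absorbed at $0$, twice a real Brownian motion minus a non-decreasing process.
Following \cite{cw}, take $d=\sin(\pi d_\M/(2D))$.
This is a compatible distance, because the sine is increasing and concave on $[0,\pi/2]$.
By It\^o's formula, $\e^{\pi^2t/(2D^2)}d(X_t,Y_t)$ is a supermartingale.
Hence $K^*\geq\pi^2/(2D^2)$, and $\lambda_1/K^*\leq4j_n^2/\pi^2$. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{infinite}: }
Let $T=\prod_{k\geq1}T_k$, where $T_k$ has lattice $\Lambda_k$.
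By Fourier expansion, $\lambda_1(T)=\inf_k\lambda_1(T_k)$ and
$$\Theta(t)=\prod_k\theta_k(t),\qquad\theta_k(t)=\sum_{w\in\Lambda_k^*}\e^{-2\pi^2t|w|^2}.$$
We first check that
\begin{equation}\label{prod}
K^*(T)=\inf_k\frac{2\pi^2}{\beta(\Lambda_k)^2}.
\end{equation}
The inequality $\leq$ is the implication (i)$\Rightarrow$(ii) for $T_k$, with $E'$ the product of the other factors.
For the converse, let $K>0$ be smaller than the infimum, and take distances $d_k$ as in (iii); if the infimum is $0$, take $K=0$ and the flat distances.
Scale $d_k$ to have diameter $2^{-k}$.
Then $\sum_kd_k$ is compatible, and the product of the optimal couplings shows that it has $\kappa\geq K$.

Suppose that $\log\Theta(t)=O(1/t)$ at $0$.
Then $\lambda_1>0$ and $\Theta(t)-1$ decays exponentially at infinity, so $C=\sup_{t>0}t\log\Theta(t)$ is finite.
Fix $k$, write $\beta=\beta(\Lambda_k)$, and take $\Gamma=p_V\Lambda_k$ with $m(\Gamma)=\beta$.
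Let $j$ be the rank of $\Gamma$.
An open cube of side $\beta/\sqrt j$ embeds in $V^\perp/\Gamma$.
Since $\Gamma^*\subset\Lambda_k^*$, Poisson summation gives
$$\Theta(t)\geq\sum_{w\in\Gamma^*}\e^{-2\pi^2t|w|^2}\geq\frac{\mathrm{vol}(V^\perp/\Gamma)}{(2\pi t)^{j/2}}\geq\left(\frac{\beta^2}{2\pi jt}\right)^{j/2}.$$
Taking $t=\beta^2/(2\pi\e j)$ yields $\beta^2\leq4\pi\e C$.
By \eqref{prod}, $K^*(T)\geq\pi/(2\e C)>0$.

We now construct the example.
Let $\Lambda_k$ be the lattice $\Gamma_n$ of \eqref{CT}, scaled so that $m(\Lambda_k)=k$, where $n=n_k$ will be chosen below.
Whatever this choice, $\beta(\Lambda_k)\geq k$, so $K^*(T)=0$ by \eqref{prod}.

For large $n$ we have $m(\Lambda_k^*)=m(\Gamma_n)^2/k\geq n/(20k)$, so $\lambda=\lambda_1(T_k)$ satisfies $\lambda\geq n^2/(21k^2)$.
For an integer $j\geq1$, a volume comparison shows that at most $(2j+3)^n\leq\e^{2nj}$ dual vectors satisfy $j\leq|w|/m(\Lambda_k^*)<j+1$.
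Using $2nj\leq\frac{\lambda tj^2}{2}+\frac{2n^2}{\lambda t}$, we get
$$\theta_k(t)-1\leq\sum_{j\geq1}\e^{2nj-\lambda tj^2}\leq\frac{2}{\lambda t}\,\e^{2n^2/(\lambda t)}\leq\frac{42k^2}{n^2t}\,\e^{42k^2/t}.$$
So $t\log\theta_k(t)\leq84k^2$ for all $t>0$, and $\theta_k(t)\to1$ as $n\to\infty$ with $k$ and $t$ fixed.

Choose a sequence $1\geq t_1>t_2>\cdots$ tending to $0$, such that $g(t)\geq1+84k^3$ for $t\leq t_k$.
Then choose $n_k$ so large that the estimates above hold, that $\lambda_1(T_k)\geq1$ and that $\log\theta_k(t_k)\leq2^{-k}$.
The functions $\theta_i$ are decreasing, so for $t_{k+1}<t\leq t_k$,
$$t\log\Theta(t)\leq\sum_{i\leq k}84i^2+\sum_{i>k}2^{-i}\leq g(t).\quad\square$$

\medskip
To prove Theorem \ref{main}, we need to extract a differential inequality from a distance which is merely continuous.
From now on we write $\omega=\pi/\ell$, so that $K=2\omega^2$.

\begin{lem}\label{touch}
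Let $d$ be a distance as in (i), and for $z\in\R^n$ set
$$\rho(z)=\min\big\{d\big((x,x'),(x+z,y')\big):x\in T,\ x',y'\in E'\big\}.$$
Then $\rho$ is continuous, $\Lambda$-periodic, and vanishes exactly on $\Lambda$.
Moreover, let $z\notin\Lambda$.
\begin{enumerate}
\item[(a)] Suppose that $\rho(z+\xi)\geq\rho(z)+\langle v,\xi\rangle-\frac12q(\xi)-o(|\xi|^2)$ as $\xi\to0$, where $v\in\R^n$ and $q$ is convex and positively homogeneous of degree $2$.
Then $\omega^2\rho(z)\leq\Ex[q(G)]$, where $G$ is a standard Gaussian vector.
\item[(b)] If $\Psi$ is $C^2$ near $z$ and $\rho-\Psi$ has a local minimum at $z$, then $\omega^2\rho(z)\leq N(\nabla^2\Psi(z))$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof: }
The first assertions follow from compactness and from the uniform continuity of $d$.

Under the assumption of (a), since $\rho\geq0$, for every $\varepsilon>0$ there is $C_\varepsilon$ such that
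$$\forall\xi\in\R^n,\quad\rho(z+\xi)\geq\rho(z)+\langle v,\xi\rangle-\tfrac12q(\xi)-\varepsilon|\xi|^2-C_\varepsilon|\xi|^4.$$
Take points $(x,x')$ and $(x+z,y')$ at distance $\rho(z)$, and any coupling of the laws at time $t$ of the processes started there.
By the gluing lemma, the two components in $T$ can be written as $x+\sqrt t\,G$ and $x+z+\sqrt t\,G'$ modulo $\Lambda$, where $G$ and $G'$ are standard Gaussian vectors with some joint law.
The distance between the coupled points is at least $\rho(z+\xi)$, where $\xi=\sqrt t\,(G'-G)$.

Whatever the joint law, we have $\Ex[\xi]=0$, $\Ex|\xi|^2\leq4nt$ and $\Ex|\xi|^4\leq16t^2\Ex|G|^4$.
Convexity and homogeneity give $q(\xi)\leq2t\,(q(G')+q(-G))$.
So the $W_1$ distance between the two laws is at least
$$\rho(z)-2t\,\Ex[q(G)]-4n\varepsilon t-O(t^2).$$
As $\bar\kappa\geq2\omega^2$, we obtain $2\omega^2\rho(z)\leq2\Ex[q(G)]+4n\varepsilon$, which proves (a).

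For (b), apply (a) with $v=\nabla\Psi(z)$ and $q(\xi)=\langle H_-\xi,\xi\rangle$, where $H_-\geq0$ is the negative part of $\nabla^2\Psi(z)$. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}: }
The implication (iii)$\Rightarrow$(i) is immediate, with $E'$ a point.

Assume (ii).
As in path coupling \cite{bd}, we prescribe costs for special pairs of points and extend them along chains.
Choose successively $a_1,\dots,a_n>0$ such that
\begin{equation}\label{weights}
a_i\sin(\omega\ell_i)\geq a_1+\dots+a_{i-1}\qquad\text{whenever }\ell_i<\ell.
\end{equation}
A \emph{step of type $i$} goes from a point $x\in T$ to $x+se_i$, with $|s|\leq\ell_i$, and costs $a_i\sin(\omega|s|)$.
Let $d(x,y)$ be the infimum of the total costs of the finite chains of steps from $x$ to $y$.

By subtracting multiples of $b_i,\dots,b_1$ in this order (Babai's nearest plane rounding \cite{bab}), any vector of $V_i$ can be reduced modulo $\Lambda$ to the form
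\begin{equation}\label{babai}
s_1e_1+\dots+s_ie_i,\qquad|s_j|\leq\ell_j/2.
\end{equation}
So $d$ is finite.
It is symmetric, translation invariant, and satisfies the triangle inequality.
Expanding a small vector in the orthonormal basis $(e_i)$ shows that $d$ is at most a constant times the flat distance.

Conversely, each step costs at least a positive constant times the flat distance between its ends.
If $\ell_i<\ell$, this holds because $\sin(\omega s)/s$ is bounded away from $0$ on $(0,\ell_i]$.
If $\ell_i=\ell$, then $\ell e_i=b_i\in\Lambda$, so the flat distance is at most $\min(|s|,\ell-|s|)\leq\frac\ell2\sin(\omega|s|)$.
Thus $d$ is a distance, bi-Lipschitz equivalent to the flat one.

Let $f$ be $1$-Lipschitz for $d$, and let $f_t=P^tf$.
We prove by induction on $i$ that for all $x\in T$, $t\geq0$ and $s\in[0,\ell_i]$,
\begin{equation}\label{step}
|f_t(x+se_i)-f_t(x)|\leq\e^{-Kt}a_i\sin(\omega s).
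\end{equation}
This is clear if $t=0$ or $s=0$.
Consider next $s=\ell_i$.
If $b_i=\tilde b_i$, in particular if $i=1$, the left-hand side vanishes.
Otherwise $\ell_i<\ell$, and $\ell_ie_i$ is congruent modulo $\Lambda$ to $\tilde b_i-b_i\in V_{i-1}$.
By \eqref{babai} and the induction hypothesis, the left-hand side is then at most $\e^{-Kt}(a_1+\dots+a_{i-1})$, and \eqref{weights} applies.

For $0<s<\ell_i$, run the mirror coupling in direction $e_i$ from $(x,x+se_i)$, and write $Y-X=Se_i$, with $S_0=s$.
Let $\tau$ be the minimum of $t$ and of the exit time of $S$ from $(0,\ell_i)$.
The processes $f_{t-t'}(Y_{t'})-f_{t-t'}(X_{t'})$ and $\e^{Kt'}\sin(\omega S_{t'})$, for $0\leq t'\leq t$, are bounded continuous martingales.
At time $\tau$ we are in one of the cases already treated, so
\begin{align*}
|f_t(x+se_i)-f_t(x)|&\leq\Ex\big|f_{t-\tau}(Y_\tau)-f_{t-\tau}(X_\tau)\big|\\
&\leq a_i\Ex\big[\e^{-K(t-\tau)}\sin(\omega S_\tau)\big]=\e^{-Kt}a_i\sin(\omega s).
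\end{align*}
This proves \eqref{step}.
Summing along chains shows that $f_t$ is $\e^{-Kt}$-Lipschitz for $d$, and duality gives (iii).

The remaining implication rests on the following Lemma.
The last part of its proof is a barrier argument in the manner of Hopf and Bony \cite{bony}.

\begin{lem}\label{key}
Assume (i), and let $V$ be a rational subspace with $m(p_V\Lambda)\geq\ell$.
Then $m(p_V\Lambda)=\ell$, and $\Lambda$ contains a vector of length $\ell$ orthogonal to $V$.
\end{lem}

\noindent\textbf{Proof of the Lemma: }
We use $L$, $\nu$, $r$ and $\psi$ from Definition \ref{test}, so that $\nu\leq\omega$, and $\rho$ from Lemma \ref{touch}.
The set $\{r\geq L/2\}$ is closed, periodic and disjoint from $\Lambda$.
It is not empty, since it contains half of a shortest vector of $p_V\Lambda$.
Let $c>0$ be the minimum of $\rho$ on this set, attained at $z_0$.

\medskip
\noindent\emph{Step 1: we have $\rho\geq c\psi$ on $\R^n$.}

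Fix $0<\nu'<\nu$ and $0<\delta<L/2$, and put $h(r)=\sin(\nu'(r-\delta))$.
The function $h(r)/\rho$ has a positive maximum $M$ on $\{\delta\leq r\leq L/2\}$.
Suppose that it is attained at a point $z$ with $\delta<r(z)<L/2$.
Then $\rho-h(r)/M$ has a local minimum at $z$, so Lemma \ref{touch}(b) and \eqref{hess} give
$$\omega^2\rho(z)\leq-h''(r(z))/M=\nu'^2\rho(z),$$
which is impossible.
So the maximum is attained where $r=L/2$, and $M\leq1/c$.
Letting $\delta\to0$ and $\nu'\to\nu$ gives $\rho\geq c\psi$ on $\{r\leq L/2\}$.
Elsewhere the inequality holds by the definition of $c$.

\medskip
\noindent\emph{Step 2: we have $L=\ell$, and $p_Vz_0\pm\frac\ell2u\in p_V\Lambda$ for some unit vector $u\in V^\perp$.}

Let $U$ be the set of unit vectors $u\in V^\perp$ such that $p_Vz_0+\frac L2u\in p_V\Lambda$.
Distinct points of $p_V\Lambda$ are at distance at least $L$, so distinct elements of $U$ are opposite.
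In particular $|U|\leq2$.

The distance from $p_V(z_0+\xi)$ to $p_Vz_0+\frac L2u$ is at least $\frac L2-\langle u,\xi\rangle$.
The other points of $p_V\Lambda$ remain at distance more than $L/2$ when $\xi$ is small.
Hence, for small $\xi$,
$$\big(L/2-r(z_0+\xi)\big)_+^2\leq\sum_{u\in U}\langle u,\xi\rangle_+^2.$$
Since $\psi=\cos(\nu(L/2-r)_+)$ and $\rho(z_0)=c$, Step 1 allows us to apply Lemma \ref{touch}(a) at $z_0$, with $v=0$ and $q(\xi)=c\nu^2\sum_{u\in U}\langle u,\xi\rangle_+^2$.
We get
$$\omega^2\leq\nu^2\,\frac{|U|}{2}.$$
This forces $\nu=\omega$ and $|U|=2$.

\medskip
\noindent\emph{Step 3: the two points $z_0\pm\frac\ell2u$ belong to $\Lambda$.}

Write $z=z_0+su+y$ with $y\perp u$, and consider the cylinder
$$\mathcal{C}=\{|s|<\ell/2,\ |y|<\ell/4\}.$$
The points of $p_V\Lambda$ other than $p_Vz_0\pm\frac\ell2u$ are at distance at least $\ell$ from these two, hence at distance at least $\frac{\sqrt3}{2}\ell$ from the segment joining them.
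As $\frac{\sqrt3}{2}-\frac14>\frac12$, we have $r\geq\frac\ell2-|s|$ on $\mathcal{C}$.
So $\mathcal{C}$ does not meet $\Lambda$, and by Step 1 the function
$$F=\rho-c\cos(\omega s)$$
is nonnegative on $\mathcal{C}$.
It vanishes at $z_0$, and we claim that it vanishes on the whole axis $y=0$ of $\mathcal{C}$.

Suppose instead that $F(z_0+s_1u)>0$, with $0<s_1<\ell/2$ after changing the sign of $u$ if necessary.
Choose $\eta>0$ and $0<\varepsilon<\ell/4$ such that $F\geq\eta$ on $\{s=s_1,\ |y|\leq\varepsilon\}$.
Set $R=2s_1/\varepsilon^2$, $A=4nR$, and
$$\Phi=s-R|y|^2,\qquad\Omega=\{s\leq s_1,\ \Phi\geq-s_1\},\qquad\chi=\sigma\big(\e^{A\Phi}-\e^{-As_1}\big),$$
with $\sigma>0$.
On the compact set $\Omega$ we have $|s|\leq s_1$ and $|y|\leq\varepsilon$, so $\Omega\subset\mathcal{C}$.
The Hessian of $\Psi=c\cos(\omega s)+\chi$ is
$$\nabla^2\Psi=H-\frac{\mu}{2n}(I-u\otimes u),\qquad H=-\alpha\,u\otimes u+\mu\,w\otimes w,$$
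where $\alpha=c\omega^2\cos(\omega s)$, $\mu=\sigma A^2\e^{A\Phi}>0$ and $w=u-2Ry$.
On $\Omega$, $\alpha$ is bounded below by a positive constant.
So we can fix $\sigma$ small enough to have $\chi\leq\eta$ and $\mu|w|^2\leq\alpha$ on $\Omega$.

The matrix $H$ is nonnegative on $u^\perp$, so it has at most one negative eigenvalue.
For $\xi=\xi_1u+\xi'$ with $\xi'\perp u$, the inequality $(a+b)^2\geq\frac12a^2-b^2$ gives
$$\langle H\xi,\xi\rangle\geq-\left(\alpha-\frac\mu2\right)\xi_1^2-\mu(|w|^2-1)|\xi'|^2\geq-\left(\alpha-\frac\mu2\right)|\xi|^2.$$
Thus $N(H)\leq\alpha-\mu/2$, and by subadditivity
\begin{equation}\label{strict}
N(\nabla^2\Psi)\leq\alpha-\frac\mu2+\frac{(n-1)\mu}{2n}<\alpha\qquad\text{on }\Omega.
\end{equation}

On the boundary of $\Omega$, either $\chi=0$ or $F\geq\eta$, so $F-\chi\geq0$.
At $z_0$ we have $F-\chi<0$.
Therefore $\rho-\Psi=F-\chi$ has a local minimum at an interior point $z$ of $\Omega$.
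There, $F\geq0$ and Lemma \ref{touch}(b) give $\alpha\leq\omega^2\rho(z)\leq N(\nabla^2\Psi(z))$, which contradicts \eqref{strict}.

So $\rho(z_0+su)=c\cos(\omega s)$ for $|s|<\ell/2$.
By continuity $\rho$ vanishes at $z_0\pm\frac\ell2u$, so these points are in $\Lambda$.
Their difference $\ell u$ is the required vector. $\square$

\medskip
\noindent\textbf{End of the proof of Theorem \ref{main}: }
Assume (i).
We construct a greedy sequence which satisfies (ii).
Suppose that $b_1,\dots,b_{i-1}$ have been chosen, and let $V$ be their span.
If $m(p_V\Lambda)<\ell$, take for $b_i$ any lattice vector whose projection is a shortest nonzero vector of $p_V\Lambda$; then $\ell_i<\ell$.
Otherwise, take for $b_i$ the vector given by Lemma \ref{key}; then $b_i=\tilde b_i$ and $\ell_i=\ell=m(p_V\Lambda)$.
The resulting sequence is greedy, so it is a basis of $\Lambda$, and (ii) holds. $\square$

\begin{thebibliography}{99}
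\bibitem{bab} L. Babai, On Lov\'asz' lattice reduction and the nearest lattice point problem, \emph{Combinatorica} 6 (1986), 1--13.
\bibitem{bank} S. Banerjee and W. S. Kendall, Rigidity for Markovian maximal couplings of elliptic diffusions, arXiv:1412.2647.
\bibitem{bm} A.-M. Berg\'e and J. Martinet, Sur un probl\`eme de dualit\'e li\'e aux sph\`eres en g\'eom\'etrie des nombres, \emph{J. Number Theory} 32 (1989), 14--42.
\bibitem{bony} J.-M. Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, \emph{Ann. Inst. Fourier} 19 (1969), 277--304.
\bibitem{bd} R. Bubley and M. Dyer, Path coupling: a technique for proving rapid mixing in Markov chains, \emph{Proc. 38th FOCS} (1997), 223--231.
\bibitem{bk} K. Burdzy and W. S. Kendall, Efficient Markovian couplings: examples and counterexamples, \emph{Ann. Appl. Probab.} 10 (2000), 362--409.
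\bibitem{cw} M.-F. Chen and F.-Y. Wang, Application of coupling method to the first eigenvalue on manifold, \emph{Sci. China Ser. A} 37 (1994), 1--14.
\bibitem{cheng} S.-Y. Cheng, Eigenvalue comparison theorems and its geometric applications, \emph{Math. Z.} 143 (1975), 289--297.
\bibitem{cra} M. Cranston, Gradient estimates on manifolds using coupling, \emph{J. Funct. Anal.} 99 (1991), 110--124.
\bibitem{gpv} C. Gentry, C. Peikert and V. Vaikuntanathan, Trapdoors for hard lattices and new cryptographic constructions, \emph{Proc. 40th STOC} (2008), 197--206.
\bibitem{ken} W. S. Kendall, Nonnegative Ricci curvature and the Brownian coupling property, \emph{Stochastics} 19 (1986), 111--129.
\bibitem{kr} V. S. A. Kumar and H. Ramesh, Coupling vs.\ conductance for the Jerrum--Sinclair chain, \emph{Random Structures Algorithms} 18 (2001), 1--17.
\bibitem{kuw} K. Kuwada, Characterization of maximal Markovian couplings for diffusion processes, \emph{Electron. J. Probab.} 14 (2009), 633--662.
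\bibitem{lls} J. C. Lagarias, H. W. Lenstra and C. P. Schnorr, Korkin--Zolotarev bases and successive minima of a lattice and its reciprocal lattice, \emph{Combinatorica} 10 (1990), 333--348.
\bibitem{lr} T. Lindvall and L. C. G. Rogers, Coupling of multidimensional diffusions by reflection, \emph{Ann. Probab.} 14 (1986), 860--872.
\bibitem{mh} J. Milnor and D. Husemoller, \emph{Symmetric Bilinear Forms}, Springer, 1973.
\bibitem{olli} Y. Ollivier, Ricci curvature of Markov chains on metric spaces, \emph{J. Funct. Anal.} 256 (2009), 810--864.
\bibitem{sal} J. Salez, Spectral gap and curvature of monotone Markov chains, arXiv:2305.04688.
\bibitem{vey} L. Veysseire, Coarse Ricci curvature for continuous-time Markov processes, arXiv:1202.0420.
\end{thebibliography}

\end{document}
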